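# One Graph per Layer or One Graph for All: The Adaptivity Gap of Message Passing

Claude

*Autonomous unpublished manuscript*

## Abstract

A graph neural network (GNN) can purify its input graph once, or it can use a different purified graph in every layer. Message passing with adaptive structure (ASMP) rests on the premise that the second choice is more powerful. In this work, we ask by how much. We define the adaptivity gap as the largest factor by which $K$ layer-dependent graphs can outscore the best single graph, when every learned degree must stay above a floor $c$. We prove that the worst-case gap is $K^{K/2}e^{o(K)}$, with an upper bound that does not depend on the size of the graph. If the input degrees are at most $\kappa c$, the worst-case gain per layer is $\Theta(\min\{\kappa,\sqrt K\})$. The floor is responsible for this growth: the gap is at most cubic in $K$ for $c\le1$, and it is exponential already for $c=3$. Finally, we construct node classification instances on which the unmodified ASMP iteration labels every node correctly, while every single graph with the same floor is correct on at most a fraction $3(K-1)^{-(K-1)/2}$ of the nodes.

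## 1 Introduction

A message passing model is only as good as the edges along which it passes messages. Since observed graphs contain irrelevant or adversarial edges, many GNNs delete or reweight edges before using them. Such methods fall into two groups. The first group produces one graph that all layers share. The graph may come from a pre-processing rule (Wu et al., 2019) or be trained together with the classifier (Jin et al., 2020). The second group lets the graph depend on the layer, as in GNNGuard (Zhang and Zitnik, 2020) and in the denoising network of Luo et al. (2021).

The distinction is central to the ASMP scheme and the ASGNN model of Zhang et al. (2022). ASMP alternates a linear propagation step with a structure update, so an edge can be switched off in one layer and on again in the next. Its authors argue that this gives finer control than any method with a single graph, and they support the argument with experiments. Once the graphs are given, ASMP propagates linearly and has no weight matrices. It is therefore a setting in which the value of changing the graph can be isolated and measured.

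In this work, we carry out that measurement. The competitor is the best single graph, chosen with full knowledge of the labels. Simple averaging reproduces a product of $K$ transition matrices within a factor $K^K$, and we are not aware of a better bound that is independent of the graph. The correct factor turns out to be the square root of this one. It is governed by the lower bound on the learned degrees, which Zhang et al. (2022) introduce as a technical assumption. Our contributions are as follows.

- We determine the worst-case adaptivity gap to be $K^{K/2}e^{o(K)}$. When the input degrees exceed the floor by a factor of at most $\kappa$, we show that the gain per layer is $\Theta(\min\{\kappa,\sqrt K\})$, with leading constant 1 away from the crossover.
- We show that the gap is polynomial in $K$ when a node may keep just one neighbor, and exponential when it must keep three.
- We show that the structure update of ASMP can itself produce a separation of this order, in classification accuracy.

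## 2 Preliminaries and Background

Let $A\in\{0,1\}^{N\times N}$ be the adjacency matrix of an undirected graph on a node set $V$, with a self-loop at each node. Its largest row sum is $\Delta$, and $A_{\rm rw}$ is its row-normalized version. The input feature matrix is $X\in\mathbb R^{N\times M}$. Inequalities between matrices are entrywise, $\langle R,\Pi\rangle=\sum_{i,j}R_{ij}\Pi_{ij}$, $[m]=\{1,\dots,m\}$, and $z_+=\max\{z,0\}$. We write $P_{vw}$ or $P(v,w)$ for a matrix entry. For $f:V\to\mathbb R$, the mean is $\bar f$, and $\|f\|^2=N^{-1}\sum_vf(v)^2$.

### 2.1 Message Passing with Adaptive Structure

Given a structure matrix $S^{(k)}$, put $D^{(k)}=\mathrm{Diag}(S^{(k)}\mathbf 1)$ and $P^{(k)}=(D^{(k)})^{-1}S^{(k)}$. ASMP starts from $H^{(0)}=X$ and $S^{(0)}=A$. Its feature update is

$$H^{(k+1)}=(1-\alpha-\beta)H^{(k)}+\beta P^{(k)}H^{(k)}+\alpha X,\qquad \alpha=2\eta_1,\quad\beta=2\eta_1\lambda. \tag{1}$$

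Throughout, $\lambda>0$ and $0<\eta_1\le 1/(2+2\lambda)$, so that (1) is a convex combination. A fixed graph with the largest such $\eta_1$ gives a row-normalized APPNP model (Klicpera et al., 2019).

With $W^{(k)}=H^{(k)}H^{(k)\top}$, the structure update reads

$$S^{(k)}_{ij}=\min\Big\{1,\Big(S^{(k-1)}_{ij}+\eta_2\big(U^{(k)}_{ij}-\mu_1-2\mu_2S^{(k-1)}_{ij}\big)\Big)_+\Big\}, \tag{2}$$

$$U^{(k)}_{ij}=2\gamma\big(A_{ij}-S^{(k-1)}_{ij}\big)+\frac{\lambda}{D^{(k-1)}_{ii}}\Big(W^{(k)}_{ij}-\sum_lP^{(k-1)}_{il}W^{(k)}_{il}\Big).$$

We take these published updates as the definition of ASMP. We do not use their interpretation as gradient steps or the associated convergence theorem.

### 2.2 Purified Graphs with a Degree Floor

A purification deletes or down-weights edges. Following Assumption 3 of Zhang et al. (2022), we require every learned degree to be at least a floor $c$, where $0<c\le\min_i(A\mathbf 1)_i$. Thus $S$ is *admissible* if $0\le S\le A$ and $S\mathbf 1\ge c\mathbf 1$. As in ASMP, $S$ need not be symmetric. The corresponding transition matrices form the set

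$$\mathcal P=\{P:\ P\mathbf 1=\mathbf 1,\ 0\le P\le A/c\}.$$

Indeed, normalizing an admissible $S$ gives such a matrix, and every $P\in\mathcal P$ comes from $S=cP$.

## 3 The Adaptivity Gap

In this section, we first define the gap. We then state matching upper and lower bounds, and finally examine the role of the floor.

### 3.1 A Measure for the Value of Adaptive Structure

After $K$ steps of (1), we have $H^{(K)}=\Pi X$ for a row-stochastic matrix $\Pi=\Pi(P^{(0)},\dots,P^{(K-1)})$. We write $\Pi(P)$ when all layers use $P$. The entry $\Pi_{ij}$ is the influence of node $j$ on node $i$, in the sense of Xu et al. (2018), with the graphs held fixed.

Suppose that $X\ge0$ contains class scores and that node $i$ has label $y_i$. The total score of the correct classes is

$$\sum_iH^{(K)}_{i,y_i}=\langle R,\Pi\rangle,\qquad R_{ij}=X_{j,y_i}.$$

Every $R\ge0$ arises in this way, by taking $y_i=i$ and $X=R^\top$. We define the *adaptivity gap* $\Gamma_K(A,c)$ as the least number $\Gamma$ such that

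$$\max_{P^{(0)},\dots,P^{(K-1)}\in\mathcal P}\big\langle R,\Pi(P^{(0)},\dots,P^{(K-1)})\big\rangle\ \le\ \Gamma\max_{P\in\mathcal P}\langle R,\Pi(P)\rangle\qquad\text{for all }R\ge0 .$$

For $1<\kappa\le\infty$, let $\Gamma^*_K(\kappa)$ be the supremum of $\Gamma_K(A,c)$ over all graphs and floors with $\Delta\le\kappa c$. On a regular graph, such a floor makes each node keep at least a fraction $1/\kappa$ of its edge weight.

**Remark 1 (Special cases).** For $K=1$ the gap is 1. If all rows of $R$ are equal and the depth is infinite, the problem is a discounted Markov decision process (MDP), and a single graph is optimal (Puterman, 1994). In node classification the rows of $R$ differ. Different nodes then need different information to be routed through the same intermediate nodes.

### 3.2 A Square-Root Law

**Theorem 2.** *For every graph, every floor $c$ and every $K\ge1$,*

$$\Gamma_K(A,c)\le\min\Big\{(\Delta/c)^K,\ \ 2(1+\lambda)K^3\max\{1,c\}^K,\ \ (1+\lambda)K^{K/2}e^{18K^{5/6}}\Big\}.$$

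*Proof.* See Appendix B. ∎

The idea behind the third bound is as follows. Each node volunteers for each position in a walk with probability about $K^{-1/2}$. An edge of step $t$ is kept if its endpoints volunteered for positions $t-1$ and $t$. This happens with probability about $1/K$, so all $K$ graphs fit into one. Consecutive edges share a node, so a whole walk survives with probability about $K^{-(K+1)/2}$. The main difficulty is that conditioning on the survival of a walk can overload the nodes on it.

The upper bounds do not use the symmetry of $A$. They also cover schemes that insert edges, provided that $A$ is replaced by the graph of all edges that may be used.

**Theorem 3.** *For every $K\ge1$ and $1<\kappa\le\infty$,*

$$\Gamma_K^*(\kappa)\ge\big(\kappa^{-2/3}+K^{-1/3}\big)^{-3K/2}.$$

*Proof.* See Appendix C. ∎

Together, the two theorems give the main result.

**Corollary 4.** *Fix $\lambda$. Then $\Gamma_K^*(\infty)=K^{K/2}e^{O(K^{5/6})}$. Moreover, uniformly in $\kappa$ as $K\to\infty$,*

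$$2^{-3/2}\min\{\kappa,\sqrt K\}\ \le\ \Gamma^*_K(\kappa)^{1/K}\ \le\ (1+o(1))\min\{\kappa,\sqrt K\}.$$

*The constant $2^{-3/2}$ can be replaced by $1-o(1)$ if $\kappa/\sqrt K$ tends to $0$ or to $\infty$.*

The bound $\kappa^K$ in Theorem 2 is obtained by leaving the input graph unchanged. Hence, for $K\gg\kappa^2$, the best single purified graph has asymptotically the same worst-case loss per layer as no purification at all.

### 3.3 The Role of the Degree Floor

For $c\le1$, the set $\mathcal P$ contains every transition matrix supported on $A$, and Theorem 2 gives $\Gamma_K(A,c)\le2(1+\lambda)K^3$. A slightly higher floor already makes the gap exponential.

**Proposition 5.** *For every integer $c\ge3$,*

$$\sup_A\Gamma_K(A,c)\ge\Big(\frac{2\sqrt{c-1}}{c}+2K^{-1/4}\Big)^{-K}.$$

*Proof.* See Appendix C. ∎

## 4 Node Classification with ASGNN

So far, the layer-dependent graphs have been chosen by an oracle. ASMP must compute them from the features by (2). We now show that it can still achieve a gap of the same order. A node is classified correctly if $y_i$ is the unique largest coordinate of the $i$-th row of $H^{(K)}$.

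**Theorem 6.** *Let $K\ge2$, $\lambda\ge2K$, $\gamma>0$ and $\eta_1=1/(2+2\lambda)$. There are a graph $A$, a floor $c$, features $X$ and labels such that the following hold for all sufficiently large $\eta_2$ and all sufficiently small $\mu_1,\mu_2\ge0$.*

1. *The matrices $S^{(0)},\dots,S^{(K-1)}$ generated by ASMP are admissible, and ASMP classifies every node correctly.*
2. *For every admissible $S$, running $K$ steps of (1) from $X$ with the fixed graph $S$ classifies at most a fraction $3(K-1)^{-(K-1)/2}$ of the nodes correctly.*

*Proof.* See Appendix D. ∎

The depth appears as $K-1$ because the first layer of ASMP always uses $A$. At $K=8$, the theorem separates an accuracy of 100% from an accuracy below 0.4%.

This is a worst-case statement about the propagation scheme. The construction uses many classes and specially designed features, and both models receive the same $X$. It also uses a large $\eta_2$, which ASGNN permits by treating the step sizes as learnable.

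## 5 Conclusion

We have quantified what message passing gains from using one purified graph per layer. Under a degree floor, the worst-case gain per layer is of order $\min\{\kappa,\sqrt K\}$, and ASMP itself can realize the rate $\sqrt K$. Without an effective floor, the total gain is polynomial. We have not determined the leading constant at the crossover $\kappa\asymp\sqrt K$, the exact growth rate for a fixed floor $c$, or the gap for a bounded number of classes.

## A Related Work on Layer-Dependent Graphs and Non-Stationary Policies

Several architectures vary the communication graph with depth. Gutteridge et al. (2023) add longer-range edges layer by layer, and Finkelshtein et al. (2024) let nodes choose in each layer whether to listen or broadcast. Errica et al. (2023) filter messages and prove that a feature can be carried unchanged between two given nodes. To our knowledge, these works do not determine the loss incurred by the best single graph.

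In MDP language, a single graph is a stationary policy. Scherrer and Lesner (2012) show that non-stationary policies improve the error bounds of approximate dynamic programming. Li et al. (2021) compare the two kinds of policies at finite horizon, up to a factor $e^{O(N\log N)}$ for $N$ states. In our problem the reward depends on the starting node, and the bounds are independent of $N$.

The term "adaptivity gap" is borrowed from stochastic optimization (Dean et al., 2008). Giving each node one random position yields the elementary factor $K^K$, as in color-coding (Alon et al., 1995). The square root has a counterpart in the extremal number of paths in a graph with a given number of edges (Alon, 1981). The random priorities in Lemma 8 are a standard device in set packing; see Emek et al. (2012).

## B Proof of Theorem 2 (Upper Bounds)

We first reduce the theorem to a statement about matrix products. We then give two randomized constructions of a single graph.

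### B.1 Reduction to Matrix Products

Put $P_t=P^{(K-t)}$ for $t\in[K]$. For a set $T$ of indices, let $P_T$ be the product of the $P_t$, $t\in T$, in increasing order, with $P_\emptyset=I$. Generate a random $T$ by scanning $t=1,\dots,K$. At each index, stop with probability $\alpha$, include the index with probability $\beta$, and skip it otherwise. Unrolling (1) gives

$$\Pi=\mathbb E\,P_T,\qquad \Pi(P)=\sum_{m=0}^Kw_mP^m,\qquad w_m=\Pr(|T|=m). \tag{3}$$

Since $A_{\rm rw}\in\mathcal P$ and $P_t\le(\Delta/c)A_{\rm rw}$, the first bound of Theorem 2 follows at once.

For the other two bounds, call $\Lambda_m$ a *covering factor* if, for all $P_1,\dots,P_m\in\mathcal P$, there is a random matrix $Q$ with $0\le Q\le A/c$, $Q\mathbf 1\le\mathbf 1$ and

$$P_1\cdots P_m\le\Lambda_m\,\mathbb E\,[I+Q+\dots+Q^m].$$

We may take $\Lambda_0=1$.

**Lemma 7.** *For any covering factors, $\Gamma_K(A,c)\le(1+\lambda)\sum_{m=0}^K\Lambda_m$.*

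*Proof.* Each row of $A/c$ sums to at least 1, so the entries of $Q$ can be increased until $Q\in\mathcal P$. We assume that this has been done.

Once $l$ indices have been included in $T$, the probability of including another is at most $\beta/(\alpha+\beta)=\lambda/(1+\lambda)$. Hence $w_m\le\Pr(|T|\ge l)\le(1+\lambda)w_l$ for $l\le m$. For every set $T$ of size $m$, it follows that

$$w_m\langle R,P_T\rangle\le(1+\lambda)\Lambda_m\,\mathbb E\sum_{l\le m}w_l\langle R,Q^l\rangle\le(1+\lambda)\Lambda_m\max_{P\in\mathcal P}\langle R,\Pi(P)\rangle .$$

The lemma follows because $\langle R,\Pi\rangle\le\sum_mw_m\max_{|T|=m}\langle R,P_T\rangle$. ∎

### B.2 A Construction for Low Floors

**Lemma 8.** *For $m\ge1$, the number $(m^2-m+1)\max\{1,c\}^m$ is a covering factor.*

*Proof.* Sample maps $\varphi_t:V\to V$ by drawing all $\varphi_t(v)\sim P_t(v,\cdot)$ independently. Put $\Phi_t=\varphi_m\circ\dots\circ\varphi_t$, so that $(P_1\cdots P_m)_{ij}=\Pr(\Phi_1(i)=j)$. Condition on the maps.

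Let $V_j=\{v:\Phi_t(v)=j\text{ for some }t\in[m]\}$. Every node lies in at least one and at most $m$ of these sets. For $v\in V_j$, let $t_j(v)$ be the largest such $t$, and put $\psi_j(v)=\varphi_{t_j(v)}(v)$. If $t_j(v)=m$, then $\psi_j(v)=j$. Otherwise $\psi_j(v)\in V_j$ and $t_j(\psi_j(v))>t_j(v)$. Thus, if $\Phi_1(i)=j$, iterating $\psi_j$ leads from $i$ to $j$ in at most $m$ steps, each taken from a node of $V_j$.

Now order $V$ uniformly at random. Each node $v$ selects the first $j'$ with $v\in V_{j'}$ and sets $Q(v,\psi_{j'}(v))=1/\max\{1,c\}$. All other entries of $Q$ are zero.

The nodes from which the above route takes a step lie in at most $m(m-1)$ sets other than $V_j$. With probability at least $1/(m^2-m+1)$, the index $j$ precedes the indices of all these sets. In that case $\sum_{l\le m}(Q^l)_{ij}\ge\max\{1,c\}^{-m}$. Averaging over the maps completes the proof. ∎

### B.3 A Construction for All Floors

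**Lemma 9.** *For $m\ge1$, the number $m^{m/2}e^{17m^{5/6}}$ is a covering factor.*

*Proof.* If $c\le\sqrt m$, this follows from Lemma 8. If $m\le4096$, take $Q=m^{-1}\sum_tP_t$. This gives the factor $m^m$, which suffices since $\frac12m^{1/6}\ln m\le17$. In the remaining case, put

$$\epsilon=m^{-1/6}\le\tfrac14,\qquad u=\sqrt{(1-2\epsilon)/m},\qquad\phi(z)=\exp\big(-(z-1+\epsilon)_+/\epsilon\big).$$

Then $u\le\epsilon^3$ and $1/c\le\epsilon^3$. The function $\phi$ is nonincreasing, is at most 1, and has integral 1 over $[0,\infty)$.

**Construction.** Delete each factor of $P_1\cdots P_m$ independently with probability $\epsilon$. Call the remaining factors $M_1,\dots,M_n$. Draw independent Bernoulli($u$) variables $\xi_t(v)$ for $0\le t\le n$ and $v\in V$. Define

$$B_t(v,w)=\xi_{t-1}(v)M_t(v,w)\xi_t(w),\qquad \ell_t(v)=\sum_wB_t(v,w),\qquad Z_t(v)=\sum_{s=t}^n\ell_s(v),$$

$$Q(v,w)=\max_{t\in[n]}\ \phi(Z_t(v))\,B_t(v,w),$$

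with $Q=0$ if $n=0$. Clearly $Q\le A/c$. Since $\ell_t\phi(Z_t)\le\int_{Z_{t+1}}^{Z_t}\phi$, every row of $Q$ sums to at most 1.

**Choosing a subsequence with few shortcuts.** Fix $i,j$ with $(P_{[m]})_{ij}>0$. Let $T^*\subseteq[m]$ maximize $\epsilon^{2|T|}(P_T)_{ij}$. Condition on the event that exactly the factors in $T^*$ remain, and put $p=(M_1\cdots M_n)_{ij}$. Maximality gives

$$p\ge\epsilon^{2(m-n)}(P_{[m]})_{ij},\qquad (M_1\cdots M_{t-1}M_s\cdots M_n)_{ij}\le\epsilon^{2(s-t)}p\quad(1\le t<s\le n). \tag{4}$$

Let $\mu$ be the distribution on walks $i=v_0,\dots,v_n=j$ with probabilities $p^{-1}\prod_tM_t(v_{t-1},v_t)$. For $t<s$,

$$p\,\mu(v_{t-1}=v_{s-1})=\sum_x(M_1\cdots M_{t-1})_{ix}(M_t\cdots M_{s-1})_{xx}(M_s\cdots M_n)_{xj},$$

$$p\,\mathbb E_\mu M_s(v_{t-1},v_s)=\sum_{x,y}(M_1\cdots M_{t-1})_{ix}(M_t\cdots M_s)_{xy}M_s(x,y)(M_{s+1}\cdots M_n)_{yj}.$$

In each sum, bound the second factor by 1 and apply (4). This gives

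$$\mu(v_{t-1}=v_{s-1})\le\epsilon^{2(s-t)},\qquad\mathbb E_\mu M_s(v_{t-1},v_s)\le\epsilon^{2(s-t)}. \tag{5}$$

**Bounding the load along a walk.** Expand $Q^n$ over walks, and use the $t$-th term of the maximum at step $t$. We obtain

$$\mathbb E(Q^n)_{ij}\ge p\,u^{n+1}\,\mathbb E\prod_{t=1}^n\phi\big(Z'_t(v_{t-1})\big). \tag{6}$$

On the right, the walk has law $\mu$ and is independent of $\xi$. The load $Z'_t$ is computed after resetting $\xi_s(v_s)$ to 1 for every $s$. Therefore $Z_t'(v_{t-1})\le Z_t(v_{t-1})+Y_t$, where

$$Y_t=\sum_{s=t}^n\Big(\mathbb 1[v_{t-1}=v_{s-1}]\sum_wM_s(v_{t-1},w)\xi_s(w)+M_s(v_{t-1},v_s)\Big).$$

The term $s=t$ has mean at most $u+1/c$. Using (5) for the other terms,

$$\mathbb EY_t\le2\epsilon^3+(1+u)\frac{\epsilon^2}{1-\epsilon^2}\le2\epsilon^2 .$$

For a fixed node $x$, we have $\mathbb EZ_t(x)\le mu^2=1-2\epsilon$ and

$$\mathbb E\,\ell_s(x)^2\le u^2(u+1/c)\le2\epsilon^3/m .$$

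The variables $\ell_s(x)$ with $s$ of a given parity are independent, so $\mathrm{Var}\,Z_t(x)\le4\epsilon^3$. Applying $(z-\epsilon)_+\le z^2/(4\epsilon)$ to $z=Z_t(x)-\mathbb EZ_t(x)$ gives $\mathbb E(Z_t(x)-1+\epsilon)_+\le\epsilon^2$. Consequently,

$$\mathbb E\big[-\ln\phi(Z'_t(v_{t-1}))\big]\le(\epsilon^2+2\epsilon^2)/\epsilon=3\epsilon .$$

By Jensen's inequality, the right side of (6) is at least $pu^{n+1}e^{-3\epsilon m}$. This lower bound on $\mathbb E(Q^n)_{ij}$ also holds, trivially, if $n=0$.

**Removing the conditioning.** The set $T^*$ is drawn with probability $(1-\epsilon)^n\epsilon^{m-n}$. By (4) and $\epsilon^3\ge u$,

$$\mathbb E\sum_{l\le m}(Q^l)_{ij}\ge(1-\epsilon)^mu^{m+1}e^{-3\epsilon m}(P_{[m]})_{ij}\ge m^{-m/2}e^{-10\epsilon m}(P_{[m]})_{ij}.$$

The last step uses $1-z\ge e^{-2z}$ on $[0,\frac12]$ and $\sqrt m\le e^{\epsilon m}$. The law of $Q$ does not depend on $(i,j)$, and $\epsilon m=m^{5/6}$, so the lemma is proved. ∎

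Finally, $\sum_{m=0}^K(m^2-m+1)\le2K^3$ and $K+1\le e^{K^{5/6}}$. Substituting Lemmas 8 and 9 into Lemma 7 gives the remaining bounds of Theorem 2. ∎

## C Proofs of Theorem 3 and Proposition 5 (Lower Bounds)

All our examples are graphs of large girth whose edges are partitioned into expanders. The girth forces the relevant messages onto prescribed routes. The expansion prevents a single graph from serving many of these routes.

### C.1 Colored Expanders

Put $\varrho_d=2\sqrt{d-1}/d$. We use the following theorem of Friedman (2008). Fix $d\ge3$ and $\epsilon>0$, and form the union of $d$ independent uniform perfect matchings on $N$ nodes. With probability tending to 1 as $N\to\infty$ through even values, all its adjacency eigenvalues except the largest have absolute value at most $2\sqrt{d-1}+\epsilon$.

**Lemma 10.** *For all integers $q\ge1$, $d\ge3$, $g\ge2$ and all $\delta>0$, there is a simple graph of girth greater than $g$ whose edges are partitioned into $d$-regular color classes $A_1,\dots,A_q$ such that, with $B_r=A_r/d$,*

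$$\|B_rf-\bar f\|\le\varrho_d\|f\|+\delta\qquad\text{for all }r\in[q]\text{ and }f:V\to[0,1]. \tag{7}$$

*Proof.* Take each color to be a union of $d$ random perfect matchings, all independent. Call a cycle short if its length is at most $g$, counting parallel edges as cycles of length 2. The expected number of short cycles is bounded as $N\to\infty$. Hence some outcome has at most $\ln N$ short cycles and satisfies (7) with $\delta/2$.

Suppose that $uv$ lies on a short cycle. Choose an edge $xy$ of the same matching that lies on no short cycle and is at distance greater than $g$ from $uv$. Such an edge exists for large $N$. Replace $uv,xy$ by $ux,vy$. A new short cycle would contain either a short old path from $\{u,v\}$ to $\{x,y\}$, or a short old path from $x$ to $y$ avoiding $xy$. Neither exists.

Thus at most $\ln N$ switches remove all short cycles. They change $O(\ln N)$ rows, and hence change $B_rf$ by $o(1)$ in norm, uniformly in $f$. ∎

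We always put $A=I+\sum_rA_r$; self-loops have no color. If $R$ is supported on pairs at distance exactly $K$, then (3) gives

$$\langle R,\Pi\rangle=\beta^K\langle R,P_1\cdots P_K\rangle,\qquad\langle R,\Pi(P)\rangle=\beta^K\langle R,P^K\rangle. \tag{8}$$

### C.2 Disjoint Color Classes

**Lemma 11.** *In the graph of Lemma 10, let $c\ge d$ and $P\in\mathcal P$, and let $r_1,\dots,r_n$ be distinct colors. Let $\pi$ be the probability that the $P$-walk from a uniform node uses these colors, in this order, in its first $n$ steps. Then*

$$\pi^2\le n^{-n}+n(\varrho_d+\delta)\qquad\text{and}\qquad\pi\le(\varrho_d+2n^{-1/4})^n+3^n\delta .$$

*Proof.* Put $f_{n+1}=1$ and $f_t(v)=\sum_wP_{vw}A_{r_t}(v,w)f_{t+1}(w)$. Then $0\le f_t\le1$ and $\pi=\bar f_1\le\|f_1\|$. Let $z_t(v)=\sum_wP_{vw}A_{r_t}(v,w)$, so that $\sum_t\bar z_t\le1$. The bound $P\le A/d$ and the Cauchy–Schwarz inequality give

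$$f_t\le B_{r_t}f_{t+1},\qquad f_t^2\le z_t\cdot B_{r_t}(f_{t+1}^2).$$

By the second inequality and (7), $\|f_t\|^2\le\bar z_t\|f_{t+1}\|^2+\varrho_d+\delta$. Iterating and using $\prod_t\bar z_t\le n^{-n}$ proves the first claim.

For the second claim, the set $\{z_t>\bar z_t^{1/2}\}$ has density at most $\bar z_t^{1/2}$. Use the first inequality and (7) on this set, and the second inequality on its complement. This gives

$$\|f_t\|\le(\varrho_d+2\bar z_t^{1/4})\|f_{t+1}\|+\delta .$$

Iterate, and apply the AM–GM inequality and the concavity of $z^{1/4}$. ∎

*Proof of Proposition 5.* Take $q=K$, $d=c$ and $g=2K$. Let $R_{ij}=1$ if a walk with colors $1,\dots,K$ leads from $i$ to $j$, and let $R_{ij}=0$ otherwise. By the girth condition, such a walk is the only walk of length at most $K$ between its endpoints. The choice $P_t=B_t$ has score $N\beta^K$. By (8), a single graph has score $N\beta^K\pi$, with $\pi$ as in Lemma 11. Now let $\delta\to0$. ∎

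### C.3 Overlapping Color Classes

When $\kappa<K$, the layers cannot use disjoint sets of edges. We let them use independent sets of colors instead.

*Proof of Theorem 3.* It suffices to treat finite $\kappa$. Fix a rational $\theta=a/b$ with $1/\kappa<\theta<1$. Apply Lemma 10 with $q=b^K$ colors $\sigma\in[b]^K$, with $g=2K$ and $\delta=1/d$. Put $c=\theta qd$. Then $\Delta=qd+1\le\kappa c$ for large $d$. Below, $o(1)$ refers to $d\to\infty$ and is uniform over $P\in\mathcal P$.

**The instance.** Call an edge of color $\sigma$ *open at step $t$* if $\sigma_t\le a$, and let $\chi_t$ be the indicator of this event. For a uniform color, the $\chi_t$ are independent with mean $\theta$. Let $R_{ij}$ be the indicator that some non-backtracking walk of length $K$ from $i$ to $j$ uses an open edge at every step.

Let $P_t$ be uniform on the $c$ edges at each node that are open at step $t$. By (8), this choice has score at least $N\beta^K(1-1/c)^{K-1}$. By the girth condition, a single graph $P$ has score at most $N\beta^K\bar f_1$, where

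$$f_{K+1}=1,\qquad f_t(v)=\sum_{w\ne v}P_{vw}\chi_t(vw)f_{t+1}(w)\in[0,1].$$

**Normalization.** Fix $\rho>\theta$ and define

$$\omega_{K+1}=1,\qquad\omega_t=\max\{\|f_t\|,\rho\,\omega_{t+1}\},\qquad g_t=f_t/\omega_t,\qquad h_t=f_t/\omega_{t+1}.$$

Then $\|g_t\|\le1$, and $g_t\le h_t/\rho$ for $t\le K$. The functions $g_t$ are bounded by a constant that does not depend on $d$.

Let $\mathbb E_v$ denote the average over the $qd$ neighbors $w\ne v$ of $v$. The function $x(w)=cP_{vw}$ takes values in $[0,1]$, so $\mathbb E_vx^2\le\mathbb E_vx\le\theta$. Put

$$\psi_t=\frac{\chi_t-\theta}{\sqrt\theta}\ \ (t<K),\qquad\psi_K=\frac{\chi_K}{\sqrt\theta},\qquad e_t(v)=\theta^{-1/2}\big|\mathbb E_v[x\,\psi_t\,g_{t+1}]\big| .$$

Since $h_t(v)=\theta^{-1}\mathbb E_v[x\chi_tg_{t+1}]$ and $\mathbb E_v[xg_{t+1}]\le\theta(Pg_{t+1})(v)$, we have

$$h_K=e_K,\qquad h_t\le\frac\theta\rho\,Ph_{t+1}+e_t\quad(t<K). \tag{9}$$

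**Near orthogonality.** As functions of a uniform color, the $\psi_t$ are orthogonal and have norm at most 1. The Gram matrix of the functions $\psi_tg_{t+1}$ under $\mathbb E_v$ has entries

$$\frac1q\sum_\sigma\psi_s(\sigma)\psi_t(\sigma)\,\big(B_\sigma(g_{s+1}g_{t+1})\big)(v).$$

By (7), replacing the last factor by the mean of $g_{s+1}g_{t+1}$ changes each entry by a function of $v$ of norm $o(1)$. After this replacement, the matrix is diagonal with entries at most 1. Its largest eigenvalue before the replacement is therefore at most $1+\varepsilon(v)$, where $\varepsilon\ge0$ and $\|\varepsilon\|=o(1)$. Hence

$$\sum_te_t(v)^2\le\theta^{-1}(1+\varepsilon(v))\,\mathbb E_vx^2\le1+\varepsilon(v).$$

**Combining the steps.** Put $F_r=(\sum_{t=r}^Kh_t^2)^{1/2}$ and $F_{K+1}=0$. By (9) and Minkowski's inequality,

$$F_r\le(\theta/\rho)PF_{r+1}+1+\varepsilon .$$

We have $P\mathbf 1=\mathbf 1$, and $P\le A/c$ implies $\|P^l\varepsilon\|\le\kappa^l\|\varepsilon\|$. Iterating $K$ times gives

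$$\sum_t\|h_t\|^2=\|F_1\|^2\le(1-\theta/\rho)^{-2}+o(1).$$

The AM–GM inequality now yields

$$\bar f_1\le\omega_1=\prod_{t=1}^K\max\{\rho,\|h_t\|\}\le\Big(\rho^2+\frac{1}{K(1-\theta/\rho)^2}\Big)^{K/2}+o(1).$$

For $\rho=\theta+(\theta/K)^{1/3}$, the expression in parentheses equals $(\theta^{2/3}+K^{-1/3})^3$. Letting $d\to\infty$ and then $\theta\downarrow1/\kappa$ completes the proof. ∎

## D Proof of Theorem 6 (Separation by ASMP)

Put $n=K-1$. Take the graph of Lemma 10 with $q=4n$ colors, $g=10K$ and $\delta=1/d$, and put $c=d+1$. We first construct features that make ASMP follow the admissible schedule

$$S^{(0)}=A,\qquad S^{(k)}=I+A_k\quad(1\le k\le n). \tag{10}$$

We then append the class scores. Asymptotic notation refers to $d\to\infty$. Note that $\alpha=1/(1+\lambda)$ and $\beta=1-\alpha$.

### D.1 Features That Steer the Structure Update

Define a symmetric $q\times q$ matrix $\Sigma$ by

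$$\Sigma_{rr}=4n+r,\qquad\Sigma_{r,r+1}=r\ \ (1\le r<n),\qquad\Sigma_{1q}=3n,$$

with all other entries above the diagonal equal to zero. It is nonnegative and diagonally dominant, so it is a sum of matrices $zz^\top$ with $z\ge0$. Its entries are at most $8n$. Its row sums $\sigma_r$ satisfy $\sigma_1>7n>\sigma_r$ for $2\le r\le n$.

Let $L>32n$ and $\rho\ge0$ be constants, independent of $d$, to be chosen below. Put $L_r=L$ for $r\le n$ and $L_r=0$ otherwise. Define

$$G=\sum_rL_r(dI+A_r)+\sum_{r,s}\Sigma_{rs}A_rA_s+\rho dI .$$

The matrix $dI+A_r$ is the Gram matrix of the rows of the unsigned node–edge incidence matrix of color $r$. The middle term is a sum of squares of matrices $\sum_rz_rA_r\ge0$. Hence $G=FF^\top$ for some $F\ge0$.

The diagonal entries of $G$ equal $d\tau$, where $\tau=nL+\mathrm{Tr}\,\Sigma+\rho$. An edge of color $r$ has entry $L_r$. A pair at distance 2, joined through colors $r$ and $s$, has entry $\Sigma_{rs}$. All other entries vanish.

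Under the schedule (10), write $H^{(k)}=\Pi_kX$. Put $b_1=2\lambda$ and $b_k=2\beta$ for $k\ge2$.

**Lemma 12.** *Fix $k\in[n]$ and let $C=\alpha^{-2}\Pi_kG\Pi_k^\top$. Put $p_s=1/q$ if $k=1$, and $p_s=\mathbb 1[s=k-1]$ otherwise. Uniformly over the nodes, the following hold.*

1. *$C_{ii}=d\tau+O(1)$.*
2. *On an edge of color $r$, $C_{ij}=e_r+o(1)$, where $e_r=L_r+b_k\big(\tau p_r+\sum_sp_s\Sigma_{sr}\big)$.*
3. *If $A_{ij}=0$, then $C_{ij}\le8n+o(1)$.*

*Proof.* Write $P=P^{(k-1)}$, which is symmetric. Unrolling (1) shows that $C$ equals $G+\frac{b_k}2(PG+GP)$ plus a fixed linear combination of terms $M_1GM_2^\top$. Here $M_1$ and $M_2$ are products of transition matrices, with between 2 and $2K$ factors in total.

The entry $(M_1GM_2^\top)_{ij}$ is the expected value of $G$ at the endpoints of two independent walks from $i$ and $j$. It vanishes if $i$ and $j$ are more than $2K+2$ apart. Otherwise, let the walkers move one at a time. By the girth condition, a step increases their distance by one unless it uses the self-loop or the unique edge toward the other walker. Such an *exceptional* step has conditional probability at most $2/d$.

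Suppose that $i\ne j$ and at least two steps are taken. Ending at distance at most 2 requires one exceptional step, and ending at distance 0 requires two. The entry is therefore $O(1/d)+d\tau\,O(1/d^2)=o(1)$. If $i=j$ and at least one step is taken, ending at distance 0 requires an exceptional step, so the entry is $O(1)$. This proves the first claim.

If $A_{ij}=0$, the same reasoning gives $(PG)_{ij}=O(1/d)$, which proves the third claim. On an edge of color $r$,

$$(PG)_{ij}=P_{ij}d\tau+P_{ii}L_r+\sum_{l\ne i,j}P_{il}G_{lj}=\tau p_r+\sum_sp_s\Sigma_{sr}+o(1).$$

The same holds for $(GP)_{ij}$, which proves the second claim. ∎

### D.2 Verification of the Schedule

Take $X=-\sqrt\zeta\,F$, with $\zeta>0$ to be chosen. Then $W^{(k)}=\zeta\alpha^2C$. By Lemma 12,

$$\sum_lP^{(k-1)}_{il}C_{il}=\nu+o(1),\qquad\nu=\begin{cases}(\tau+\sum_re_r)/q,&k=1,\\ \tau+e_{k-1},&k\ge2.\end{cases}$$

We claim that, for large $d$, the entry $U^{(k)}_{ij}$ is strictly positive on the support of $I+A_k$ and strictly negative elsewhere. On self-loops this holds because $C_{ii}\to\infty$. On non-edges it holds because $\nu\ge\tau/q\ge L/4>8n$. It remains to check the colored edges.

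**The first update.** Here $S^{(0)}=A$. Up to a positive factor and an error $o(1)$, the value of $U^{(1)}$ on color $r$ is

$$e_r-\nu=L_r-\frac L2+\frac{b_1(\sigma_r-\bar\sigma)-\mathrm{Tr}\,\Sigma-\rho}{q},$$

where $\bar\sigma$ is the average row sum of $\Sigma$. Fix $L$ so large that $r=1$ is the unique maximizer and the maximum is positive at $\rho=0$. Increasing $\rho$ lowers all these values equally. We can therefore fix $\rho$ so that the value is positive for $r=1$ and negative for every other color.

**The later updates.** Let $2\le k\le n$, $s=k-1$ and $b=2\beta<2$. On color $s$, the term containing $\gamma$ vanishes and $e_s-\nu=-\tau<0$. For the other colors, choose $\zeta$ so that

$$2\gamma=\frac{\lambda\zeta\alpha^2}{d+1}\,\Theta,\qquad\Theta=(1+b)\tau+b\big(4n+\tfrac12\big).$$

This choice does not depend on $k$. Up to a positive factor and an error $o(1)$, the value of $U^{(k)}$ on a color $r\ne s$ is then

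$$\Theta+e_r-\nu=L_r-L+b\big(\Sigma_{sr}-s+\tfrac12\big).$$

This equals $b/2$ for $r=k$. It is at most $-b/2$ for the remaining $r\le n$, since $\Sigma_{sr}\le s-1$ for these colors. It is at most $-L+6n<0$ for $r>n$. The claim is proved.

### D.3 Classification Accuracy

Let $R_{ij}$ be the indicator that some non-backtracking walk of $K$ colored edges leads from $i$ to $j$ and begins with the colors $n,n-1,\dots,1$. Give node $i$ the label $y_i=i$, and extend the features to

$$X=\big[\ \varepsilon R^\top,\ \ \tfrac\varepsilon2\mathbf 1,\ \ -\sqrt\zeta\,F\ \big].$$

For each large $d$, we can choose $\varepsilon>0$ so small that the finitely many strict signs in Section D.2 are unchanged. For small $\mu_1,\mu_2$, subtracting $\mu_1+2\mu_2S^{(k-1)}_{ij}$ does not change them either. For large $\eta_2$, the update (2) then sets each entry to 1 or 0 according to its sign. By induction on $k$, ASMP follows (10).

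For any sequence of graphs, $\Pi$ is row-stochastic. So the middle column of $H^{(K)}$ equals $\varepsilon/2$, the last block is nonpositive, and the first block is $\varepsilon\Pi R^\top$.

**ASMP.** The product $P^{(n)}\cdots P^{(0)}$ has weight $\beta^K$ in $\Pi$. The corresponding walk from $i$ moves away from $i$ at every step with probability at least $1-2K/d$. It then ends at a node $j$ with $R_{ij}=1$. Hence

$$(\Pi R^\top)_{ii}\ge\beta^K-2K/d .$$

Now let $i'\ne i$. A node $j$ with $R_{i'j}=1$ is at distance $K$ from $i'$. The walk cannot reach such a node if $i$ and $i'$ are more than $2K$ apart. Otherwise, it needs a step that fails to increase its distance from $i'$. The remaining terms of $\Pi$ have total weight $1-\beta^K$, so

$$(\Pi R^\top)_{ii'}\le1-\beta^K+2K/d .$$

Since $\lambda\ge2K$, we have $\beta^K\ge1-K/(1+\lambda)>\frac12$. Thus every node is classified correctly for large $d$.

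**A single graph.** Let $P\in\mathcal P$. Node $i$ can be classified correctly only if $(\Pi(P)R^\top)_{ii}\ge\frac12$. By (8), the girth condition and Lemma 11,

$$\frac1N\sum_i(\Pi(P)R^\top)_{ii}=\frac{\beta^K}N\langle R,P^K\rangle\le n^{-n/2}+o(1),$$

uniformly in $P$. By Markov's inequality, the fraction of correctly classified nodes is at most $2n^{-n/2}+o(1)$. This is below $3n^{-n/2}$ for large $d$, which completes the proof. ∎
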